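# A Union-Bound Proof of Asymptotically Unbiased Constrained Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking invalid tokens forces a language model to satisfy a constraint, but distorts its output distribution. The DISC algorithm of Ye et al. (2025) corrects this with up to $K$ rounds of rejection sampling, followed if necessary by importance resampling. Their main theorem bounds the remaining KL divergence, and most of its proof goes into controlling the random denominator of the resampling step. We give a short proof in which a union bound cancels that denominator. The proof also yields more. If $p_b$ is the probability of an invalid output, the exponential rate improves from $p_b^K$ to $p_b^{2K}$, which is optimal.

## 1 INTRODUCTION

Large language models are often asked to answer from a fixed list, such as a catalog of products or a collection of document titles. Constrained decoding enforces this by masking every token that cannot lead to a listed answer (De Cao et al., 2021). Because the mask acts one token at a time, the output need not follow the model's distribution conditioned on the list.

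Ye et al. (2025) introduced Dynamic Importance Sampling for Constrained Decoding (DISC) to remove this bias. Their Theorem 3.1 says that the bias decays exponentially in a budget $K$, while the expected cost stays bounded. The hard part is the fallback step, which selects one of $K$ candidates with probability $x_j/(x_1+\dots+x_K)$. Their proof expands the law of this selection by symmetry, applies Jensen's inequality, and symmetrizes again. It then bounds $z\ln z$ by two moments, estimates a variance, and finishes with a lemma on mixtures.

We replace this chain with one observation. Suppose that the fallback candidates also take the acceptance test, and that the results are ignored. By the union bound, some candidate passes with probability at most $x_1+\dots+x_K$. This is exactly the denominator, so the two cancel and leave a linear expression.

This paper makes three contributions. (1) We prove the theorem of Ye et al. using the union bound as the only probabilistic inequality. (2) The same proof gives an explicit bound that is never larger than theirs and has twice the exponent. (3) As a complement, we determine the worst-case bias of DISC within a factor of $3/2$.

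## 2 PROBLEM DEFINITION

This section recalls the setting and the algorithm, and shows how much bias a finite budget can leave.

### 2.1 Notations and Background

**Language model.** A model $L$, with its prompt and temperature fixed, gives a token sequence $\boldsymbol a$ the probability $P_L(\boldsymbol a)=\prod_i P_L(a_i\mid \boldsymbol a_{<i})$. The allowed outputs form a set $\mathcal S$ of sequences, each stopping at its first end-of-keyword token $\texttt{EOK}$. We assume $P_L(\mathcal S)>0$. The invalid mass and the target distribution are

$$
p_b=1-P_L(\mathcal S),\qquad P_{\mathcal S}(\boldsymbol a)=\frac{P_L(\boldsymbol a)}{1-p_b}\quad(\boldsymbol a\in\mathcal S).
$$

Bias is measured by $\mathrm{KL}(P\|Q)=\sum_{\boldsymbol a}P(\boldsymbol a)\ln\frac{P(\boldsymbol a)}{Q(\boldsymbol a)}$.

**Constrained decoding.** Let $\mathcal A_{\boldsymbol y}$ be the set of tokens that extend $\boldsymbol y$ to a prefix of some member of $\mathcal S$, possibly the whole member. At each step, constrained decoding restricts the next-token distribution to this set and renormalizes. We call its output a *candidate* and write $P^{\mathrm{CD}}_{\mathcal S}$ for its law. The *score* of a candidate is the product of the normalizers:

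$$
x(\boldsymbol a)=\prod_i P_L(\mathcal A_{\boldsymbol a_{<i}}\mid\boldsymbol a_{<i})\in(0,1].
$$

As in the original analysis, the mask is exact and the decoder returns a member of $\mathcal S$ with probability one. The latter is automatic for a finite $\mathcal S$ and a softmax model.

> **Algorithm 1: DISC (Ye et al., 2025), with budget $K\ge1$.**
>
> 1. *Rejection phase.* Repeat at most $K$ times: draw a candidate $\boldsymbol a$, toss a coin that accepts with probability $x(\boldsymbol a)$, and return $\boldsymbol a$ if the coin accepts.
> 2. *Fallback.* If every round rejects, draw fresh independent candidates $\boldsymbol a_1,\dots,\boldsymbol a_K$ with scores $x_1,\dots,x_K$. Return $\boldsymbol a_j$ with probability $x_j/X$, where $X=x_1+\dots+x_K$.

We write $P^K_{\mathrm{IS}}$ for the output law and $k$ for the total number of candidates drawn.

### 2.2 Bias Left by a Finite Budget

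DISC sees at most $2K$ candidates and must return one of them. This alone limits its accuracy.

**Theorem 2.1.** *For every $p_b\in(0,1)$ and $K\ge1$,*

$$
\sup_{L,\mathcal S:\ P_L(\mathcal S)=1-p_b}\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\ \ge\ \ln\frac1{1-p_b^{2K}}\ \ge\ p_b^{2K}.
$$

Appendix A.2 gives the example. No general guarantee can therefore have a better exponential rate than $p_b^{2K}$.

## 3 METHOD

This section describes the argument and states what it proves.

### 3.1 Cancelling the Denominator

Give each fallback candidate its own acceptance coin, purely for the analysis. Given the candidates, the coins are independent of one another and of the selection. Hence

$$
\Pr(\text{index } j\text{ is selected and some coin accepts}\mid\text{candidates})\le\frac{x_j}{X}\cdot X=x_j .
$$

The right side is the probability that candidate $j$ would be accepted in a rejection round, which we know how to average. The only runs of DISC left out are those in which all $2K$ coins reject. They have probability $p_b^{2K}$, and we discard them.

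**Theoretical Analysis.** This observation leads to the main theorem.

**Theorem 3.1.** *For every model $L$, constraint set $\mathcal S$ and budget $K\ge1$,*

$$
\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\ \le\ \frac{K(1-p_b)\,p_b^{2K}}{(1-p_b^K)^2}\ \le\ \frac{p_b^K}{1-p_b}\cdot\frac{p_b}{K},\tag{1}
$$

*and*

$$
\mathbb E[k]=\frac{1-p_b^K}{1-p_b}+Kp_b^K\ \le\ \frac2{1-p_b}.\tag{2}
$$

*As $K\to\infty$, the divergence tends to $0$ and $\mathbb E[k]$ tends to $1/(1-p_b)$.*

The complete proof is in Appendix A.1. For comparison, Ye et al. bound the divergence by

$$
\mathcal O\left(\frac{p_b^K}{1-p_b}\Big(\sqrt{\frac{p_b(1-p_b)}K}+\frac{p_b}K\Big)\right)
$$

and the expected cost by $(1+e)/(1-p_b)$. The last expression in (1) is their second summand with constant $1$, and $2<1+e$, so both bounds follow. Their statement also gives $(1+e)/(1-p_b)$ as the *limit* of $\mathbb E[k]$. This is a slip, since their exact formula agrees with (2) and tends to $1/(1-p_b)$.

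### 3.2 The Worst-Case Bias

For fixed $p_b$, the first bound in (1) exceeds that of Theorem 2.1 by a factor of order $K$. One further estimate removes this factor.

**Theorem 3.2.** *In the setting of Theorem 3.1,*

$$
\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\le\frac32\ln\frac1{1-p_b^{2K}}.
$$

The proof is in Appendix A.3. Neither this theorem nor Theorem 2.1 is needed for Theorem 3.1.

## 4 RELATED WORKS

**Bounds for importance resampling.** The only published proof of the DISC theorem that we know is the original. A shorter one can be assembled from known results on the law $Q$ of the fallback. By symmetry, conditioning on one candidate, and Jensen's inequality,

$$
Q(\boldsymbol a)=KP_L(\boldsymbol a)\,\mathbb E\Big[\frac1{x(\boldsymbol a)+x_2+\dots+x_K}\Big]\ge\frac{KP_L(\boldsymbol a)}{x(\boldsymbol a)+(K-1)(1-p_b)}.
$$

This argument appears in Huggins and Roy (2019, Theorem 4.2 of the arXiv version), building on Andrieu et al. (2018), and in Mayrink Verdun et al. (2025, Lemma 1). Combined with $x\le1$ and the convexity of KL, it gives the weaker bound in (1).

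This is the simplest earlier route we know. It is also short, so our gain over it lies in the ingredients more than in the line count. We need no formula for $Q$, no leave-one-out conditioning, no estimate of an expected reciprocal, and no mixture inequality. Our argument also reaches the rate $p_b^{2K}$, where that route gives $p_b^K$.

**Related ideas.** Multiplying a resampled point by the total weight is known to remove the normalization. This is *proper weighting* (Liu, 2001; Martino et al., 2018). In our proof the total weight enters as a bound on the probability of an event that fails exponentially rarely. Our passage from a bounded likelihood ratio to a divergence bound is in the spirit of reverse Pinsker inequalities (Sason and Verdú, 2016). The treatment of the rejection phase is standard and follows Ye et al.

**Sampling with a finite budget.** Shin et al. (2026) and Kurennoy et al. (2026) show that uniform race and independence Metropolis–Hastings, respectively, are at least as accurate as importance resampling. Shin et al. also analyze their sampler on the event that a coupled rejection sampler accepts. The principle behind Theorem 2.1, that an unseen candidate cannot be returned, underlies their minimax bound in total variation. Our example adapts the one that Ye et al. use to exhibit the bias of constrained decoding.

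## 5 DISCUSSION & CONCLUSION

The guarantee for DISC follows from a union bound on coins that the algorithm never tosses. The proof uses the language model only through the identity $P^{\mathrm{CD}}_{\mathcal S}\cdot x=P_L$ on $\mathcal S$. It therefore applies to any discrete proposal with importance scores in $(0,1]$. We leave open whether the factor $3/2$ in Theorem 3.2 can be lowered to $1$.

## A Proofs of Theorems

Throughout, write

$$
p=p_b,\qquad t=p^K,\qquad n=1+p+\dots+p^{K-1}=\frac{1-t}{1-p}.
$$

The letter $\boldsymbol a$ ranges over the members of $\mathcal S$ with $P_L(\boldsymbol a)>0$, since no other sequence is ever drawn.

### A.1 Proof of Theorem 3.1

**The rejection phase.** The score is the product of the normalizers, so

$$
P^{\mathrm{CD}}_{\mathcal S}(\boldsymbol a)\,x(\boldsymbol a)=P_L(\boldsymbol a).\tag{3}
$$

A round thus returns $\boldsymbol a$ with probability $P_L(\boldsymbol a)$ and rejects with probability $p$. Round $i$ is reached with probability $p^{i-1}$. Hence the phase draws $n$ candidates on average, returns $\boldsymbol a$ with probability $nP_L(\boldsymbol a)=(1-t)P_{\mathcal S}(\boldsymbol a)$, and fails with probability $t$.

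**The union bound.** Consider a run of the fallback. Given its candidates, toss $K$ coins with acceptance probabilities $x_1,\dots,x_K$, independently of one another and of the selection. Let $G(\boldsymbol a)$ be the probability that this run returns $\boldsymbol a$ and some coin accepts. As in the rejection phase, all $K$ coins reject with probability $t$, so $\sum_{\boldsymbol a}G(\boldsymbol a)=1-t$. Given the candidates, some coin accepts with probability at most $X$. By (3),

$$
G(\boldsymbol a)\le\mathbb E\Big[\frac{\sum_jx_j\mathbf 1\{\boldsymbol a_j=\boldsymbol a\}}{X}\cdot X\Big]=KP_L(\boldsymbol a).\tag{4}
$$

**The divergence.** Adding the contributions of the two phases gives

$$
P^K_{\mathrm{IS}}\ \ge\ nP_L+tG=(1-t)(1+u)P_{\mathcal S},\qquad\text{where } u=\frac{tG}{nP_L}.\tag{5}
$$

Since $G$ has total mass $1-t$, we have $\mathbb E_{P_{\mathcal S}}[u]=t$. By (4), $0\le u\le b$ with $b=Kt/n$, so

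$$
\frac1{1+u}=1-u+\frac{u^2}{1+u}\le1-u+bu .
$$

Using $\ln y\le y-1$, we conclude that

$$
\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\le\mathbb E_{P_{\mathcal S}}\Big[\frac1{(1-t)(1+u)}\Big]-1\le\frac{1-t+bt}{1-t}-1=\frac{Kt^2}{(1-p)\,n^2}.
$$

This is the first bound in (1). The second follows because $n\ge Kp^{(K-1)/2}$ by the AM–GM inequality.

**The cost.** The fallback draws $K$ candidates and is reached with probability $t$, so $\mathbb E[k]=n+Kt$. Each of the $K$ terms of $n$ is at least $t$, so $\mathbb E[k]\le2n\le2/(1-p)$. Both limits follow from (1) and (2), as $p<1$. ∎

### A.2 Proof of Theorem 2.1

Fix $0<\epsilon<1-p$ and let $q=p/(1-\epsilon)$. The model starts with token $v_1$ with probability $1-q$ and with token $v_2$ with probability $q$. After $v_1$ it emits $\texttt{EOK}$. After $v_2$ it emits $\texttt{EOK}$ with probability $\epsilon$, and $v_1$ otherwise. Let $\mathcal S$ consist of $\boldsymbol s_1=[v_1,\texttt{EOK}]$ and $\boldsymbol s_2=[v_2,\texttt{EOK}]$. The invalid mass is $q(1-\epsilon)=p$, as required.

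Each candidate equals $\boldsymbol s_2$ with probability $q\ge p$. Draw all $2K$ potential candidates in advance. With probability at least $p^{2K}$ they all equal $\boldsymbol s_2$, so $P^K_{\mathrm{IS}}(\boldsymbol s_1)\le1-p^{2K}$. Put $\delta=P_{\mathcal S}(\boldsymbol s_2)=q\epsilon/(1-p)$. Since $P^K_{\mathrm{IS}}(\boldsymbol s_2)\le1$,

$$
\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\ge(1-\delta)\ln\frac{1-\delta}{1-p^{2K}}+\delta\ln\delta .
$$

As $\epsilon\to0$ we have $\delta\to0$, and the right side tends to $-\ln(1-p^{2K})\ge p^{2K}$. ∎

### A.3 Proof of Theorem 3.2

We may assume $p>0$, since otherwise the divergence is zero by (1).

**A sharper bound on $u$.** In (4), the probability that some coin accepts is in fact at most $\min(1,X)$. For every $j$,

$$
\frac{\min(1,X)}{X}\le\frac2{1+X}\le\frac2{1+X-x_j}=2\int_0^1z^{X-x_j}\,dz .
$$

By convexity $z^{x_i}\le1-x_i+x_iz$, and by (3) $\mathbb E[x_i]=1-p$. The candidates are independent, so

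$$
G(\boldsymbol a)\le2KP_L(\boldsymbol a)\int_0^1\big(p+(1-p)z\big)^{K-1}dz=2nP_L(\boldsymbol a).
$$

Hence $0\le u\le2t$.

**The divergence.** Concavity gives $\ln(1+u)\ge\frac u{2t}\ln(1+2t)$. By (5) and $\mathbb E_{P_{\mathcal S}}[u]=t$,

$$
\mathrm{KL}(P_{\mathcal S}\|P^K_{\mathrm{IS}})\le-\ln(1-t)-\tfrac12\ln(1+2t)\le-\tfrac32\ln(1-t^2).
$$

The last step uses $1+2t\ge1+2t-2t^3-t^4=(1-t)(1+t)^3$. ∎
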